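# Consistent Robust Cores for Non-Monotone Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust-core conformal risk control deploys a parameter that stays certified whatever the unobserved loss turns out to be. It is valid for non-monotone losses under exchangeability, but it abstains when no parameter survives. We ask which loss classes admit a robust core that keeps up with the population oracle. For binary losses, one exists if and only if the class has finite VC dimension. It can be built from one-element certificates if and only if the class has finite Littlestone dimension. In VC dimension $d$, the optimal worst-case failure probability has order $\sqrt{d/n}$ for large $n$, and a linear-time rule attains it. The existing greedy core turns out to be a one-element rule, which can abstain almost always on fine grids. We extend our rule to the real-valued stopping loss of generator–verifier loops, with a guarantee that does not depend on the grid.

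## 1 Introduction

Conformal risk control (CRC) uses $n$ observed loss profiles to select a parameter whose expected loss on a new observation is at most $\alpha$ (Angelopoulos et al., 2024). Its proof requires the loss to be monotone in the parameter. This fails for the false discovery proportion of a stopped generator–verifier loop. Hegazy, Jordan and Dieuleveut (2026) therefore introduced *robust-core* CRC, in which a certificate maps the complete data to a set of jointly safe parameters. The core consists of the parameters certified under every value of the missing profile.

Every certificate gives a valid rule, including one whose core is always empty. Validity therefore leaves two questions open. When can a robust core reliably select a parameter as good as the one we would choose if the distribution were known? And does certifying a set achieve anything that certifying a single parameter cannot?

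We answer both questions exactly for binary losses. One-element certificates suffice precisely for the classes that are learnable online, and general certificates suffice precisely for the classes that are PAC learnable.

**Contributions.** First, Section 4 solves the greedy core of Hegazy et al. in closed form. Their tree search, whose stated worst case is exponential, is equivalent to a single scan that certifies one parameter. We show that one-element certificates can be consistent exactly when the Littlestone dimension is finite. Second, Section 5 introduces the *near-tie* rule, which is deterministic, permutation-invariant and valid for all exchangeable bounded losses. It is consistent on every VC class at the optimal rate, and no certificate is consistent on any other binary class. Third, Section 6 treats real-valued profiles with boundedly many changepoints, which include the stopping loss.

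**Outline.** Section 2 defines the failure probability and summarizes the results. Section 3 discusses earlier work. Sections 4–6 contain the constructions and theorems, and Appendix A contains the longer proofs.

## 2 Setting and Overview

Let $\Theta$ be a set of parameters and $\mathcal L\subseteq[0,1]^\Theta$ a class of admissible loss profiles. A *grid* $\Lambda$ is a finite subset of $\Theta$ with an arbitrary total order $\preceq$, where larger elements are preferred. To each grid we append a least preferred fallback $\lambda_{\rm safe}$ whose loss is zero.

Fix $0<\varepsilon<\alpha<1$ and write $b=(n+1)\alpha$ for the loss budget. For a tuple $x=(\ell_i)_i$ of profiles, a parameter $\lambda$ and a set $A\subseteq\Lambda$, define
$$
S_x(\lambda)=\sum_i\ell_i(\lambda),\qquad S_x(A)=\sum_i\max_{\lambda\in A}\ell_i(\lambda),\qquad f_t(x)=\max_{\preceq}\{\lambda:S_x(\lambda)\le t\},
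$$
with $S_x(\emptyset)=0$. We call $f_t(x)$ the *plug-in choice* at threshold $t\ge0$. The tuple $x_{-i}$ omits entry $i$, and $C$ denotes an absolute constant.

**Certificates and cores.** Following Hegazy et al. (2026), a *certificate* is a symmetric map $G:\mathcal L^{n+1}\to2^\Lambda$ with $S_z(G(z))\le b$ for every $z$. Its *robust core* at $x\in\mathcal L^n$ is $\bigcap_{w\in\mathcal L}G(x,w)$. The estimator $\widehat\lambda_G(x)$ is the most preferred element of the core, or $\lambda_{\rm safe}$ if the core is empty. All rules are assumed measurable.

If $z=(\ell_1,\dots,\ell_{n+1})$ is exchangeable, any rule $\widehat\lambda$ that returns an element of the core or the fallback satisfies
$$
\mathbb E[\ell_{n+1}(\widehat\lambda)]\le\frac{\mathbb E[S_z(G(z))]}{n+1}\le\alpha. \tag{1}
$$
This is the argument of their Theorem 4. We call $G$ a *singleton certificate* if $|G(z)|\le1$ for all $z$.

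**Failure probability.** We measure power under i.i.d. sampling. For a law $P$ on $\mathcal L$, let $R(\lambda)=\mathbb E_P[\ell(\lambda)]$, and let
$$
\lambda^\star=\max_{\preceq}\{\lambda\in\Lambda:R(\lambda)\le\alpha-\varepsilon\}
$$
be the oracle choice with slack $\varepsilon$. A rule *fails* when it returns a parameter less preferred than $\lambda^\star$. Define
$$
F_n(\mathcal L)=\sup_\Lambda\,\inf_G\,\sup_P\,P^n(\widehat\lambda_G\prec\lambda^\star),
$$
and define $F_n^{(1)}(\mathcal L)$ in the same way over singleton certificates. Consistency means that the relevant quantity tends to zero.

**Summary for binary losses.** A class $\mathcal L\subseteq\{0,1\}^\Theta$ defines the sets $\{\ell:\ell(\lambda)=1\}$, for $\lambda\in\Theta$. The VC and Littlestone dimensions of $\mathcal L$ are those of this set system. The latter is the largest depth of a complete binary tree of profiles in which every root-to-leaf pattern of losses is realized by some parameter. It is at least the VC dimension. For fixed $\alpha$ and $\varepsilon$, we prove the following.

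| Class | $F_n^{(1)}$ | $F_n$ |
|---|---|---|
| Finite Littlestone dimension | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Infinite Littlestone dimension, VC dimension $d$ | $1$ | $O(\sqrt{d/n})$ |
| Infinite VC dimension | $1$ | $1$ |

**From rules to certificates.** We construct certificates from symmetric rules $g$ that either return a parameter or abstain. Let
$$
G_g(z)=\{g(z_{-i}):g\text{ does not abstain on }z_{-i}\}.
$$
We call $g$ *certifiable* if $S_z(G_g(z))\le b$ for all $z$. In that case $G_g$ is a certificate, and any output $g(x)$ lies in its core because $(x,w)_{-(n+1)}=x$.

A certifiable rule, with abstention read as $\lambda_{\rm safe}$, thus satisfies (1). Since $\widehat\lambda_{G_g}\succeq g$, its failure probability also bounds that of the corresponding robust-core estimator.

## 3 Related Work

**Risk control without monotonicity.** Applying CRC to the running maxima of the profiles is valid but inconsistent, since one bad parameter blocks all those preferred to it. Under i.i.d. sampling on $m$ grid points, Angelopoulos (2026) and Aldirawi, Li and Guo (2026) bound the excess risk of the plug-in choice, the latter at the sharp order $\sqrt{\log m/n}$. Joshi et al. (2026) obtain excess risk $O(\log n/n)$ for a switching loss under a drift condition.

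Under exchangeability, the guarantees of Angelopoulos (2026) and Prinster et al. (2026) contain a stability term. Bai and Ramdas (2026) characterize validity through leave-one-out losses and improve CRC for monotone families. Hegazy et al. (2026) need neither stability nor independence for validity, and assess power experimentally. We keep their validity guarantee and determine the power compatible with it. Our lower bounds concern robust cores. They do not apply to randomized sample splitting or to rules valid only for i.i.d. data.

**Stability and the Littlestone dimension.** Abstaining on unstable samples is the idea behind propose-test-release (Dwork and Lei, 2009). Finite Littlestone dimension characterizes private learnability (Alon et al., 2019; Bun, Livni and Moran, 2020), and our impossibility proofs borrow the use of Ramsey's theorem from that work. Our positive result needs a different argument, because a certificate is deterministic and must respect an arbitrary preference order. Lemma 1 is a finite counterpart of the description of measures in stable theories by Keisler (1987).

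**Near-ties and vertex boundaries.** Caponnetto and Rakhlin (2006) show that near-minimizers of empirical risk over a Donsker class are pairwise close. We need to control the joint loss of all near-ties, which pairwise closeness does not give. We use exchangeable pairs (Stein, 1986), in the spirit of the sensitivity bound of Kane (2014).

Theorem 4 combines two known ideas. Chase, Moran and Yehudayoff (2023) use the Poincaré–Miranda theorem to force many possible outputs. The passage from a two-part vertex separator to a many-part one, through restrictions and small-set expansion, appears in *The integrity of the hypercube* (arXiv:2612.47453).

## 4 Singleton Certificates

### 4.1 The greedy core in closed form

The greedy certificate visits the grid in decreasing order of preference. It admits a point whenever the enlarged set still has loss at most $b$. The Tree-CRC algorithm of Hegazy et al. (2026) computes the resulting estimator over all completions $w\in[0,1]^\Lambda$.

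**Proposition 1 (Closed form of the greedy core).** *Let $\mu=f_b(x)$. Tree-CRC returns $\mu$ if $S_x(\mu)\le b-1$, and returns $\lambda_{\rm safe}$ otherwise.*

*Proof.* No point preferred to $\mu$ is admitted under any completion. If $S_x(\mu)\le b-1$, then $\mu$ is admitted under every completion.

Suppose that $S_x(\mu)>b-1$. Fix $\lambda\ne\lambda_{\rm safe}$, and let $w$ equal one at $\lambda$ and zero elsewhere. If $\lambda=\mu$, its loss exceeds $b$. If $\lambda\ne\mu$, then $\mu$ is admitted first, and every set containing both points has loss at least $S_x(\mu)+1>b$. In either case $\lambda$ is outside the core. ∎

Whenever the first case applies to $z_{-i}$, the output equals $f_b(z)$. Tree-CRC is therefore certified by the singleton $\{f_b(z)\}$, and it can be computed in time $O(n|\Lambda|)$.

**Example 1 (A fine monotone grid).** Let $b\ge1$ and $\ell_i(\lambda)=\mathbf 1\{u_i\le\lambda\}$ on the grid $\{1,\dots,m\}$, with $u_i$ i.i.d. uniform on that grid. With probability at least $1-n^2/m$, the $u_i$ are distinct. Then $S_x(f_b(x))=\lfloor b\rfloor>b-1$, so Tree-CRC abstains. This is the setting of ordinary conformal prediction.

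### 4.2 The reach of singleton certificates

The failure in Example 1 cannot be repaired by a different singleton certificate.

**Theorem 1 (Singleton certificates).** *Let $\mathcal L$ be binary. If its Littlestone dimension is infinite, then $F_n^{(1)}(\mathcal L)=1$ for every $n$. If its Littlestone dimension is at most $L<\infty$, then $F_n^{(1)}(\mathcal L)\le C_{L,\alpha,\varepsilon}/\sqrt n$.*

For the positive part, we place the threshold in a gap between the empirical risks, where changing one profile cannot change the plug-in choice. The first lemma shows that such gaps exist.

**Lemma 1 (Gaps between risks).** *For each $L$ there is a function $\omega_L$, with $\omega_L(\eta)\to0$ as $\eta\to0$, that has the following property. For every finite family of parameters of Littlestone dimension at most $L$ and every $P$, the $\eta$-neighborhood of their risks has Lebesgue measure at most $\omega_L(\eta)$.*

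The second lemma shows that the edge of a gap rarely falls at a prescribed location.

**Lemma 2 (Anti-concentration of a minimum).** *Let $\Psi$ be a finite nonempty family of functions from $\mathcal L$ to $Q\subseteq[0,1]$. For i.i.d. profiles, set*
$$
M=\min_{\psi\in\Psi}\sum_{i=1}^n\psi(\ell_i),\qquad \Delta_\Psi=\max_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\psi(\ell_i)-\mathbb E\psi\Big|.
$$
*If the interval $[u/n,(u+1)/n]$ is at distance at least $\rho\in(0,1]$ from $Q$, then*
$$
\Pr(u\le M\le u+1)\le20\,\mathbb E[\Delta_\Psi]/\rho^2.
$$

## 5 Near-Tie Certificates

Tree-CRC abstains whenever the missing profile could change the plug-in choice. Such a change is harmless if the competing parameters incur their losses on nearly the same observations. For $0\le t\le b-2$, define the *near-ties*
$$
\mathcal N_t(x)=\{\lambda\succeq f_t(x):S_x(\lambda)\le t+1\}.
$$

**Algorithm 1 (Near-tie rule).**

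1. Compute $f_t(x)$ and $\mathcal N_t(x)$.
2. If $S_x(\mathcal N_t(x))\le b-1$, return $f_t(x)$. Otherwise abstain.

The rule runs in time $O(n|\Lambda|)$ and needs no knowledge of $\mathcal L$. It only inspects parameters at least as preferred as its own choice. This suffices because, among the leave-one-out samples of a complete tuple, the one with the least preferred output inspects all the other outputs.

**Proposition 2 (Validity of the near-tie rule).** *Algorithm 1 is certifiable for arbitrary profiles with values in $[0,1]$. It therefore satisfies (1) under exchangeability.*

*Proof.* Write $g$ for the rule, and fix $z$ with $G_g(z)\ne\emptyset$. Choose $i$ such that $g(z_{-i})$ is the least preferred element of $G_g(z)$. Every $\lambda=g(z_{-j})$ satisfies $\lambda\succeq f_t(z_{-i})$ and
$$
S_{z_{-i}}(\lambda)\le S_z(\lambda)\le S_{z_{-j}}(\lambda)+1\le t+1.
$$
Thus $G_g(z)\subseteq\mathcal N_t(z_{-i})$, and $S_z(G_g(z))\le S_{z_{-i}}(\mathcal N_t(z_{-i}))+1\le b$. ∎

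For monotone profiles, $S_x(\mathcal N_t(x))\le t+1$, so the rule never abstains. With $t=b-2$, it is then classical CRC at level $\alpha-1/(n+1)$.

### 5.1 Abstention and consistency

Under i.i.d. sampling, write
$$
\Delta(x)=\max_{\lambda\in\Lambda}|S_x(\lambda)/n-R(\lambda)|,\qquad D_n=\mathbb E[\Delta(x)].
$$
For binary losses, each observation that a near-tie adds to the joint loss is pivotal: deleting it makes that near-tie feasible. Many pivotal observations force the plug-in choice to overfit, and $D_n$ limits how much it can do so.

**Theorem 2 (Abstention bound).** *For i.i.d. binary profiles on any grid,*
$$
\mathbb E\big[S_x(\mathcal N_t(x))-S_x(f_t(x))\big]\le\frac{2nD_n}{1-\alpha}.
$$
*Consequently, Algorithm 1 abstains with probability at most $2nD_n/\{(1-\alpha)(b-1-t)\}$.*

Uniform convergence thus gives consistency. It is also necessary.

**Theorem 3 (General certificates).** *Let $\mathcal L$ be binary. If its VC dimension is infinite, then $F_n(\mathcal L)=1$ for every $n$. If its VC dimension is at most $d$, where $1\le d<\infty$, then*
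$$
F_n(\mathcal L)\le\frac{C}{(1-\alpha)\varepsilon}\sqrt{\frac dn}.
$$
*For $n\ge4/\varepsilon$, Algorithm 1 with $t=n(\alpha-\varepsilon/2)$ satisfies this bound.*

In particular, arbitrary binary losses on $m\ge2$ grid points have failure probability $O(\sqrt{\log m/n})$ for fixed $\alpha$ and $\varepsilon$.

### 5.2 Optimality

With a fixed slack, one might expect an exponentially small failure probability. No certificate achieves this in general.

**Theorem 4 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose that $(1-\alpha+\varepsilon)^2<1-\alpha$. For $d\ge1$, let $\mathcal L_d$ consist of all binary profiles on $2^d$ parameters, a class of VC dimension $d$. Then*
$$
\liminf_{n\to\infty}\sqrt n\,F_n(\mathcal L_d)\ge c\sqrt d.
$$

The condition says that two independent losses of risk $\alpha-\varepsilon$ cannot be certified together. It holds for all sufficiently small $\varepsilon$.

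## 6 End-to-End Stopping on Arbitrary Grids

Theorem 3 extends to real-valued losses if randomization is allowed. Replace $\ell_i(\lambda)$ by $\mathbf 1\{\ell_i(\lambda)>U_i\}$, with independent uniform variables $U_i$ on $[0,1]$. This preserves exchangeability and all risks, and the resulting VC dimension is the pseudo-dimension of the original class.

The stopping loss can be handled without randomization. Say that a profile has at most $K$ *changepoints* if its value changes between at most $K$ consecutive pairs of grid points. Set $q=\lceil4/\varepsilon\rceil$, and choose
$$
v\in[\alpha-\varepsilon/2,\ \alpha-\varepsilon/4]\qquad\text{with}\qquad qv\in\mathbb Z+\tfrac12.
$$
The *rounded near-tie rule* applies Algorithm 1 with $t=nv$ to the profiles $\lceil q\ell_i\rceil/q$.

**Theorem 5 (Profiles with few changepoints).** *Let $n\ge20/\varepsilon$. The rounded near-tie rule is certifiable for all profiles with values in $[0,1]$. If the profiles are i.i.d. with at most $K\ge1$ changepoints, it fails with probability at most*
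$$
\frac{CK}{\varepsilon^3}\sqrt{\frac{\log(2nK)}n}.
$$

Now consider the pipeline of Hegazy et al. (2026). A run has $T$ rounds, with $e$-values $\widehat E_s$ built from an independent split and weights $\gamma_s$. Online $e$-BH at scale $\lambda$ forms its accepted sets from the comparisons
$$
\widehat E_s\ge\frac1{\alpha\lambda\gamma_sk},\qquad 1\le s,k\le T. \tag{2}
$$
The loss $\ell(\lambda)$ is the largest false discovery proportion up to the $\kappa$-acceptance time. Larger scales are preferred, and the fallback is $\lambda=0$.

**Corollary 1 (Valid and consistent stopping).** *Let $n\ge20/\varepsilon$, and select the scale from any finite grid by the rounded near-tie rule. If the calibration and deployment runs are exchangeable, the false discovery rate is at most $\alpha$ at every stopping time up to the $\kappa$-acceptance time. If they are i.i.d., then conditionally on the $e$-value split, the selected scale is at least $\lambda^\star$ with probability at least*
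$$
1-CT^2\varepsilon^{-3}\sqrt{\log(2nT)/n}.
$$

## 7 Conclusions

For binary losses, allowing sets as certificates extends robust-core calibration from the Littlestone classes to exactly the VC classes. Tree-CRC does not use this freedom. The near-tie rule does, in linear time and with the optimal dependence on $d$ and $n$.

Three questions remain. Theorem 4 is asymptotic for each $d$ and does not match the factor $1/\varepsilon$ in Theorem 3. We have not characterized deterministic certificates for general real-valued classes, and we do not claim that the dependence on $K$ and $\varepsilon$ in Theorem 5 is sharp. Finally, Theorem 1 uses a new singleton certificate, and we do not know whether Tree-CRC itself is consistent on every Littlestone class.

## A Deferred Proofs

Besides textbook results, we use the following.

- **(F1)** In VC dimension at most $d\ge1$, $D_n\le C\sqrt{d/n}$ (Vershynin, 2018, Section 8.3).
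- **(F2)** For a set system of VC dimension at most $L$ on a finite probability space, some set of at most $N(L,\gamma)<\infty$ points meets every member of probability greater than $\gamma$ (Haussler and Welzl, 1987).
- **(F3)** In infinite Littlestone dimension, for every $N$ there are profiles $\ell^1,\dots,\ell^N$ and parameters $\lambda_1,\dots,\lambda_N$ with $\ell^j(\lambda_r)=\mathbf 1\{j\le r\}$. This is due to Shelah and Hodges; see Alon et al. (2019).
- **(F4)** A set $A\subseteq\{0,1\}^r$ with $|A|\le2^{r-1}$ has at least $c_0|A|/\sqrt r$ neighbors outside $A$, for an absolute $c_0>0$. This follows from Harper (1966).
- **(F5)** If $Z,Z'$ are centered jointly Gaussian vectors with common covariance $\Sigma$ and cross-covariance $\varrho\Sigma$, where $0\le\varrho\le1$, then $\Pr(Z\in A,Z'\in A)\le\Pr(Z\in A)^{2/(1+\varrho)}$ for Borel $A$. This follows from hypercontractivity (Nelson, 1973).

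Two proofs use the *replace-one pair*. Given an i.i.d. sample $x$, draw an independent uniform index $I$ and an independent profile $\ell'$ from $P$. Let $x'$ be $x$ with $\ell_I$ replaced by $\ell'$. The pair $(x,x')$ is exchangeable.

### A.1 Lemma 1

*Proof.* We induct on $L$. When $L=0$, all parameters have the same risk, so we take $\omega_0(\eta)=2\eta$.

Let $L\ge1$. For each profile $\ell$, there is a label $y(\ell)\in\{0,1\}$ such that the subfamily $\{\lambda:\ell(\lambda)=y(\ell)\}$ is empty or has Littlestone dimension at most $L-1$. Otherwise, $\ell$ would be the root of a shattered tree of depth $L+1$ (Littlestone, 1988).

The sets $E_\lambda=\{\ell:\ell(\lambda)=y(\ell)\}$ arise from the original sets by symmetric difference with one fixed set. They therefore have VC dimension at most $L$. Fix $\gamma>0$ and apply (F2) to them.

Every parameter with $P(E_\lambda)>\gamma$ then belongs to one of $N(L,\gamma)$ subfamilies of dimension at most $L-1$. Every other parameter satisfies $|R(\lambda)-\mathbb E[1-y(\ell)]|\le\gamma$. We may thus take
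$$
\omega_L(\eta)=\inf_{\gamma>0}\big\{2(\gamma+\eta)+N(L,\gamma)\,\omega_{L-1}(\eta)\big\},
$$
which tends to zero with $\eta$. ∎

### A.2 Lemma 2

*Proof.* Let $M'$ be the minimum on $x'$, and let $\psi^\ast$ attain the minimum on $x$. Then
$$
M'\le M+\psi^\ast(\ell')-\psi^\ast(\ell_I), \tag{3}
$$
so $\mathbb E[M'-M\mid x]\le\Delta_\Psi$.

Let $\phi(s)$ be $s-u-1$ clipped to $[-2,0]$. This function is nondecreasing and has slope one on $[u-1,u+1]$. Exchangeability gives
$$
\mathbb E\big[(M-M')(\phi(M)-\phi(M'))\big]=2\,\mathbb E\big[(M'-M)|\phi(M)|\big]\le4\,\mathbb E[\Delta_\Psi].
$$
The integrand on the left is nonnegative. Put $Y=(\psi^\ast(\ell_I)-\psi^\ast(\ell'))_+\in[0,1]$. By (3), the integrand is at least $Y^2$ when $M\in[u,u+1]$.

On that event, Jensen's inequality gives
$$
\mathbb E[Y\mid x]\ge\frac1n\sum_i\Big(\psi^\ast(\ell_i)-\frac Mn\Big)_+-\Delta_\Psi
=\frac1{2n}\sum_i\Big|\psi^\ast(\ell_i)-\frac Mn\Big|-\Delta_\Psi\ge\frac\rho2-\Delta_\Psi.
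$$
Hence $\mathbb E[Y^2\mid x]\ge(\rho/2-\Delta_\Psi)_+^2\ge\rho^2/4-\Delta_\Psi$. Combining the bounds yields $(\rho^2/4)\Pr(u\le M\le u+1)\le5\,\mathbb E[\Delta_\Psi]$. ∎

### A.3 Theorem 1

*Proof for infinite dimension.* Fix an integer $M\ge(n+1)/(\alpha-\varepsilon)$. By Ramsey's theorem, choose $N$ such that every two-coloring of the $n$-subsets of $[N]$ has a homogeneous set of size $M$. Take the profiles from (F3) and the grid $\lambda_1\prec\dots\prec\lambda_N$.

Let $G$ be a singleton certificate. Color each $n$-subset of the profiles by whether $\widehat\lambda_G$ returns the fallback, and let $H$ be homogeneous. Let $j$ be the $(n+1)$-st smallest element of $H$. We claim that $\widehat\lambda_G\prec\lambda_j$ on every $n$-subset of $H$.

This is clear if the estimator always returns the fallback. Otherwise, it never does. Two subsets differing in one element lie in a common complete tuple $z$. Both outputs belong to $G(z)$, so they agree. Single exchanges connect all $n$-subsets of $H$, so the output is a constant $\lambda_r$. Taking $z$ to be the $n+1$ smallest elements of $H$ gives $S_z(\lambda_r)\le b<n+1$, and hence $r<j$.

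Let $P$ be uniform on $H$. Then $R(\lambda_j)=(n+1)/M\le\alpha-\varepsilon$. The estimator fails whenever the sampled profiles are distinct, which has probability at least $1-n^2/M$. Let $M\to\infty$. ∎

*Proof for finite dimension.* We may assume $L\ge1$. It suffices to treat $n$ large in terms of $L,\alpha,\varepsilon$. Choose $\eta\le\varepsilon/12$ with $\omega_L(\eta)<\varepsilon/5$, and set
$$
h=\lfloor n\eta\rfloor,\qquad J=\Big\lfloor\frac{\varepsilon}{3\eta}\Big\rfloor,\qquad t_j=\lceil n(\alpha-\varepsilon/2)\rceil+(j-1)h\quad(1\le j\le J+1).
$$
For large $n$, we have $h\ge2$ and $Jh/n>\varepsilon/5$, and every $t_j$ lies in $[n\alpha/3+1,\ n\alpha-1]$.

Some open window $(t_j,t_{j+1})$ contains no value $S_x(\lambda)$. Otherwise, the $\eta$-neighborhood of the empirical risks would have measure at least $Jh/n$, contradicting Lemma 1 for the empirical law. Let $j(x)$ be the first such index. The rule returns $f_{t_{j(x)}}(x)$ if neither endpoint of this window is a value of $S_x$, and abstains otherwise.

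*Certifiability.* Suppose the rule returns a parameter on two leave-one-out samples $x,y$ of $z$. Their sums are integers and differ by at most one.

If $j(y)<j(x)$, the open window with index $j(y)$ contains a value of $S_x$. Its closure then contains a value of $S_y$, which is a contradiction. By symmetry, $j(x)=j(y)=j$.

Neither sample has a value in $[t_j,t_{j+1}]$, so the same parameters lie below this window for both. The outputs therefore agree. Their common value has loss at most $t_j\le b$ on $z$, so the rule has a singleton certificate.

*Failure probability.* For each $j$, let $A_j=\{\lambda:nR(\lambda)\ge t_j+h/2\}$. Suppose that $n\Delta(x)<h/2$ and that the $j$-th open window is empty. Then $S_x\ge t_{j+1}$ on $A_j$, and $S_x\le t_j$ outside $A_j$. If an endpoint is attained, it follows that
$$
\min_{\lambda\in A_j}S_x(\lambda)=t_{j+1}\qquad\text{or}\qquad\min_{\lambda\notin A_j}\big(n-S_x(\lambda)\big)=n-t_j.
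$$
The sets $A_j$ are nonrandom. Lemma 2 thus applies to both events, with $Q=\{0,1\}$ and $\rho=\min\{\alpha/3,1-\alpha\}$.

A returned parameter is at least as preferred as $\lambda^\star$ unless $S_x(\lambda^\star)>t_1$. By the Markov and Hoeffding inequalities, the failure probability is at most
$$
\frac{2nD_n}h+\frac{40JD_n}{\rho^2}+e^{-n\varepsilon^2/2}.
$$
The result follows from (F1). ∎

### A.4 Theorem 2

*Proof.* Use the replace-one pair, and write
$$
f=f_t(x),\qquad f'=f_t(x'),\qquad Z(\lambda)=S_{x'}(\lambda)-S_x(\lambda)=\ell'(\lambda)-\ell_I(\lambda).
$$
Then $\mathbb E[Z(f)]=\mathbb E[R(f)-S_x(f)/n]\le D_n$.

Swapping $x$ and $x'$ exchanges $f$ with $f'$ and changes the sign of $Z$. Hence $\mathbb E[Z(f')]=-\mathbb E[Z(f)]$. The difference $Z(f)-Z(f')$ is invariant under the swap and vanishes when $f=f'$. Therefore
$$
\mathbb E[Z(f)]=\mathbb E\big[(Z(f)-Z(f'))\,\mathbf 1\{f'\succ f\}\big].
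$$
If $f'\succ f$, then $S_x(f')>t\ge S_{x'}(f')$. Since the losses are binary, this forces $Z(f')=-1$, so $Z(f)-Z(f')\ge1-\ell_I(f)$. We conclude that
$$
\Pr\big(f'\succ f,\ \ell_I(f)=0\big)\le D_n. \tag{4}
$$

Let $U(x)$ be the set of indices $i$ such that $\ell_i(f)=0$ and $\ell_i(\lambda_i)=1$ for some $\lambda_i\in\mathcal N_t(x)$. Fix these witnesses as functions of $x$. Each satisfies $\lambda_i\succ f$, and
$$
|U(x)|=S_x(\mathcal N_t(x))-S_x(f).
$$
If $I=i\in U(x)$ and $\ell'(\lambda_i)=0$, then $S_{x'}(\lambda_i)\le t$, so the event in (4) occurs. Since $t+1\le b-1\le n\alpha$, we also have $R(\lambda_i)\le\alpha+\Delta(x)$. Thus
$$
D_n\ge\mathbb E\Big[\frac{|U(x)|}n\big(1-\alpha-\Delta(x)\big)\Big]\ge\frac{1-\alpha}n\,\mathbb E|U(x)|-D_n.
$$
This proves the first claim. Abstention implies $|U(x)|>b-1-t$, so Markov's inequality gives the second. ∎

### A.5 Theorem 3

*Proof for finite dimension.* If $n<4/\varepsilon$, the bound is trivial for $C\ge2$. Otherwise, $t=n(\alpha-\varepsilon/2)$ satisfies $b-1-t\ge n\varepsilon/4\ge1$. The rule can fail only if it abstains or if $S_x(\lambda^\star)>t$. By Theorem 2 and Hoeffding's inequality, this has probability at most
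$$
\frac{8D_n}{(1-\alpha)\varepsilon}+e^{-n\varepsilon^2/2}.
$$
Now use (F1) and $e^{-u^2/2}\le1/u$ for $u>0$. ∎

*Proof for infinite dimension.* Fix $k\ge1$, and choose $M>n+k$ with $1-k/(M-n)>\alpha$. Choose $N$ by Ramsey's theorem as in Section A.3, and take $N$ shattered profiles. For each $k$-subset $A$ of these profiles, choose a parameter $\lambda_A$ with loss zero on $A$ and one on the other $N-k$ profiles. These parameters, in any order, form the grid.

Given a certificate, color the $n$-subsets by whether its estimator returns the fallback. Let $H$ be homogeneous of size $M$.

Suppose the estimator never returns the fallback on $H$. Draw $n+1$ profiles from $H$ without replacement. This law is exchangeable, and the expected test loss is at least $1-k/(M-n)>\alpha$, contradicting (1).

The estimator therefore returns the fallback on every $n$-subset of $H$. Let $P$ be uniform on a $k$-subset $A$ of $H$. Since $R(\lambda_A)=0$, the failure probability is at least $1-n^2/k$. Let $k\to\infty$. ∎

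### A.6 Theorem 4

Call a map $\chi:\Omega^r\to\{0,1,\dots,m\}$ *separated* if two tuples differing in one entry never receive distinct nonzero values.

**Lemma 3 (Separators in product spaces).** *If $\chi$ is separated and $X,X'$ are independent samples of $r$ i.i.d. entries from the same law, then*
$$
\Pr(\chi(X)=0)\ge\frac{c_0}{4\sqrt r}\,\Pr\big(\chi(X),\chi(X')\text{ are nonzero and distinct}\big).
$$

*Proof.* Condition on $X,X'$. For $\sigma\in\{0,1\}^r$, let $X^\sigma$ take entry $i$ from $X$ or $X'$ according to $\sigma_i$. Let $\bar\sigma$ be the antipode of $\sigma$. Let $\beta$ be the fraction of $\sigma$ for which $\chi(X^\sigma)$ and $\chi(X^{\bar\sigma})$ are nonzero and distinct.

A random division of the nonzero values into two groups separates each such pair with probability $1/2$. Some division thus separates $\sigma$ from $\bar\sigma$ for a fraction at least $\beta/2$ of the cube. By antipodal symmetry, each group then occupies a fraction at least $\beta/4$.

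The smaller group occupies at most half the cube, and all its outside neighbors have value zero. By (F4), zeros occupy a fraction at least $c_0\beta/(4\sqrt r)$. Take expectations, using that $(X^\sigma,X^{\bar\sigma})$ has the law of $(X,X')$ for each $\sigma$. ∎

*Proof of Theorem 4.* Let $m=2^d$, and order the parameters as $\lambda_1\prec\dots\prec\lambda_m$. Take any sequence of certificates on this grid, with worst-case failure probabilities $\delta_n$. Pass to a subsequence attaining $\liminf\sqrt n\,\delta_n$. We may assume this limit is finite, so $\delta_n\to0$.

*Step 1: a law under which every output is unlikely.* Set $a=\alpha-\varepsilon$ and $a'=(1+\alpha)/2$. Under $P_p$, let the losses $\ell(\lambda_k)$ be independent Bernoulli variables with means $p_k$. We fix $p_1=a$ and let $p_2,\dots,p_m$ range over $[a,a']$. The probability $\pi_k(p)$ of returning $\lambda_k$ is continuous in $p$.

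Under every $P_p$, returning the fallback is a failure. If $p_k=a$ for some $k\ge2$, returning $\lambda_1$ is also a failure, so $\pi_1(p)\le\delta_n$. If $p_k=a'$, then $\pi_k(p)\le\Pr(\mathrm{Bin}(n,a')\le b)$. Let $\eta_n\to0$ bound both right-hand sides. For $k\ge2$, the function
$$
\pi_k(p)-\pi_1(p)+\eta_n\frac{a+a'-2p_k}{a'-a}
$$
is nonnegative on the face $p_k=a$ and nonpositive on the face $p_k=a'$.

By the Poincaré–Miranda theorem, these functions have a common zero $p^{(n)}$. There $|\pi_k-\pi_1|\le\eta_n$, and hence
$$
\pi_k(p^{(n)})\le1/m+2\eta_n\qquad(1\le k\le m). \tag{5}
$$
From now on we sample from $P_{p^{(n)}}$, along a further subsequence on which $p^{(n)}$ converges.

*Step 2: different outputs are separated.* Set $\chi(x)=k$ if the estimator returns $\lambda_k$ and $S_x(\{\lambda_i,\lambda_j\})>b$ for all $i\ne j$. Set $\chi(x)=0$ otherwise.

Each pair of parameters has expected joint loss at least $1-(1-a)^2>\alpha$. Hoeffding's inequality therefore gives
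$$
\Pr(\chi(x)=0)\le\delta_n+o(n^{-1/2}). \tag{6}
$$
The map $\chi$ is symmetric. It is also separated. Indeed, two samples differing in one entry lie in a common complete tuple $z$, and distinct nonzero values would put into $G(z)$ a pair whose joint loss exceeds $b$.

*Step 3: partial resampling changes the output.* Let $\theta=1/(2d)$ and $r=\lceil\theta n\rceil$. Obtain $y$ from $x$ by resampling the last $r$ entries.

Count the occurrences of each profile in $\{0,1\}^m$, omitting one profile whose count is determined by the rest. Let $U$ be the count vector of the shared entries, and let $V,V'$ be those of the two final blocks. Let $\xi,\xi'$ be independent and uniform on the half-open unit cube of the same dimension. In the following limits, all vectors are centered and divided by $\sqrt n$.

The limiting law of a profile has full support, so the covariance $\Sigma$ of its count vector is nonsingular. By the multinomial local limit theorem and Scheffé's lemma, $V+\xi$ and $V'+\xi'$ converge in total variation to $\mathrm N(0,\theta\Sigma)$. The independent vector $U$ converges weakly to $\mathrm N(0,(1-\theta)\Sigma)$.

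Convolution with a nonsingular Gaussian turns weak convergence into convergence in total variation. Hence $(U+V+\xi,\ U+V'+\xi')$ converges in total variation to a Gaussian pair as in (F5), with $\varrho=1-\theta$.

By symmetry, $\chi(x)$ is a function of $U+V=\lfloor U+V+\xi\rfloor$, and $\chi(y)$ is the same function of $U+V'$. Using (F5), (5) and $2/(2-\theta)\ge1+\theta/2$, we obtain
$$
\sum_{k=1}^m\Pr\big(\chi(x)=\chi(y)=k\big)\le m^{-\theta/2}+o(1)=2^{-1/4}+o(1).
$$

*Step 4: conclusion.* Apply Lemma 3 conditionally on the shared entries and average. Since $\Pr(\chi(x)=0)\to0$, this gives
$$
\Pr(\chi(x)=0)\ge\frac{c_0}{4\sqrt r}\big(1-2^{-1/4}-o(1)\big).
$$
Together with (6), it follows that $\liminf\sqrt n\,\delta_n\ge(c_0/4)(1-2^{-1/4})\sqrt{2d}$. ∎

### A.7 Theorem 5 and Corollary 1

*Proof of Theorem 5.* We have $b-t\ge n\varepsilon/4\ge5$, so Proposition 2 applies to the rounded profiles. They dominate the original profiles, which proves certifiability.

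Below, $S_x$, $f_t$, $\mathcal N_t$ and $D_n$ refer to the rounded profiles. Rounding creates no changepoints. The rounded risk of $\lambda^\star$ is at most $\alpha-3\varepsilon/4\le v-\varepsilon/4$, so
$$
\Pr(f_t(x)\prec\lambda^\star)\le e^{-n\varepsilon^2/8}.
$$

It remains to bound abstention. Give each consecutive pair of grid points a weight equal to the probability that a profile changes there. The weights sum to at most $K$. Scan the grid upward, starting a new block whenever the next point would bring the weight inside the current block above $\varepsilon/16$.

This makes at most $16K/\varepsilon$ cuts. On each block, a profile is nonconstant with probability at most $\varepsilon/16$. Outside an event of probability $(1+16K/\varepsilon)e^{-n\varepsilon^2/128}$, each block therefore has at most $n\varepsilon/8$ nonconstant sample profiles. In that case, if $\mathcal N_t(x)$ lies in one block, then
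$$
S_x(\mathcal N_t(x))\le t+n\varepsilon/8\le b-1,
$$
and the rule does not abstain.

If $\mathcal N_t(x)$ meets two blocks, some block starts at a point $\mu\succ f_t(x)$ with
$$
t<\min_{\lambda\succeq\mu}S_x(\lambda)\le t+1.
$$
Since $n\ge4q$ and $qv\in\mathbb Z+\tfrac12$, Lemma 2 applies with $Q=\{0,1/q,\dots,1\}$ and $\rho=1/(4q)$. The block starts are nonrandom, so a union bound gives probability at most $(16K/\varepsilon)\cdot320q^2D_n$ for this event.

On any sample, the grid produces at most $nK+1$ distinct loss vectors. Symmetrization and Massart's finite-class bound give $D_n\le C\sqrt{\log(2nK)/n}$. Summing the three probabilities, and using $q\le5/\varepsilon$ and $e^{-u^2/2}\le1/u$, proves the theorem. ∎

*Proof of Corollary 1.* Condition on the $e$-value split. Each loss profile is then the same function of its run, so the profiles inherit exchangeability or independence from the runs. The false discovery proportion at any permitted stopping time is at most the loss, and (1) gives the first claim.

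Each of the $T^2$ comparisons in (2) changes at most once as $\lambda$ increases. Given the labels, these comparisons determine the loss. Theorem 5 therefore applies with $K=T^2$. ∎
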